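\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\xf}{x_{\rm tot}}
\newcommand{\dl}{\underline{d}}
\newcommand{\du}{\overline{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NC}{\operatorname{N}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{An Asymptotically Sharp Limit on Price Sensitivity for Clearing a Network-Constrained Demand Response Game with Unequal Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the demand response game of Chen, Shomalzadeh, Scherpen and Monshizadeh, a larger price sensitivity $\alpha$ reduces the worst-case efficiency loss. Their clearing algorithm, however, is certified only for $\alpha\kappa<2/(N-1)$, where $N$ is the number of consumers and $\kappa$ bounds the curvature of their convex costs. This paper determines how far $\alpha$ can be raised when the consumers use unequal constant step sizes and the bids are corrected in the step-weighted norm. Let the disparity $\delta\in(0,1)$ be one minus the ratio of the harmonic to the arithmetic mean of the step sizes, and let $\alpha^\star\kappa=4/\delta+4/\sqrt{\delta(N-1)}$. For $N\ge16$ and $\alpha\ge(1+25/N)\alpha^\star$, we construct step sizes of disparity $\delta$ and a radial feeder with one binding voltage limit on which the equilibrium is unstable under every common scaling of the steps. Outside a countable set of scalings, almost every initial bid fails to converge to it. Conversely, for $\alpha<\alpha^\star$, sufficiently small primal and dual steps give global convergence on every convex, strictly feasible network, even if the game is not monotone. Consequently, the smallest worst-case deadweight loss compatible with reliable clearing by this algorithm at disparity $\delta$ is $(1-O(N^{-1/2}))\,\delta\kappa\xf^2/(16N)$, where $\xf$ is the energy procured.
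\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{@{}ll}
DSO, DWL & Distribution System Operator, Deadweight Loss\\
v-GNE & variational Generalized Nash Equilibrium\\
$N,\ \xf,\ \alpha$ & number of consumers, energy to be procured, price sensitivity\\
$\mu,\ \kappa,\ \Delta$ & bounds on the cost curvatures, curvature spread\\
$\rho_n,\ \nu_n$ & primal and dual step sizes of consumer $n$\\
$h,\ m,\ \delta$ & scale, profile and disparity of the primal step sizes\\
$\beta_n,\ x_n,\ \hat x_n,\ \gamma_n$ & bid, flexibility, capacity and dual variable of consumer $n$\\
$\lambda$ & clearing price
\end{tabular}

\section{Introduction}
\IEEEPARstart{S}{upply} function bidding allows a utility company to buy a prescribed amount of balancing energy from strategic consumers without asking for their costs. In the scheme of Chen, Shomalzadeh, Scherpen and Monshizadeh \cite{source}, which builds on the energy sharing market of \cite{sharing}, each consumer bids the intercept of a linear supply function. The utility company sets the common slope $\alpha$, called the price sensitivity. The market is cleared iteratively: consumers take gradient steps of their own chosen sizes, and the Distribution System Operator (DSO) corrects the bids to keep the network secure. A large $\alpha$ weakens market power, so the utility company wants the largest $\alpha$ for which this process still converges.

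The available answers are sufficient conditions. The bidding process in \cite{approaching} converges under a bound on the market sensitivity, in a model without a network. The analysis in \cite{source} uses strong monotonicity and the splitting method of \cite{pfb}, and assumes $\alpha\kappa<2/(N-1)$. Under this restriction the worst-case efficiency loss does not vanish as the market grows (Proposition~\ref{prop:dwl}). The weakest condition we know for this game is \cite[Eq.~(21)]{followup}, obtained for a fully distributed algorithm with quadratic costs and linear constraints. It reads $\Delta\le4$ in terms of the curvature spread $\Delta$ defined in \eqref{eq:Delta}, and allows $\alpha\kappa$ up to about $4$ in large markets. These results leave open whether clearing can fail beyond such bounds when the steps are small.

Unequal step sizes are known to affect the stability of gradient play. Chasnov et al.\ \cite{chasnov} study this locally for two-player games. Simpson-Porco and Monshizadeh \cite{rankone} characterize the diagonal stability of diagonal-plus-rank-one matrices, a property that gives stability for all adjustment speeds. The Jacobian of the present game has this form. However, an equilibrium with no active constraint turns out to be locally stable for all $\alpha$ and all step ratios, once the steps are small (Remark~\ref{rem:uncongested}). The instability found here arises from the interaction of unequal steps with the DSO's correction.

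In this paper, we show that the relevant quantity is the product $\delta\Delta$, where $\delta\in[0,1)$ measures the disparity of the step sizes, and that its critical value in large markets is $4$. The results concern the forward-backward form of the algorithm in \cite{source}, with constant step sizes. The contributions are the following.
\begin{itemize}
\item \textit{An unstable feeder:} For step ratios satisfying an explicit inequality, we construct a radial feeder with linear-quadratic costs and a single binding constraint on which no common reduction of the steps restores stability. For fixed $\alpha$, curvature bounds and $\delta\in(0,1)$, such ratios exist once $\delta\Delta>4+O(1/N)$.
\item \textit{A matching guarantee:} If $\delta\Delta<4$, sufficiently small steps give global convergence for smooth convex costs and convex, strictly feasible constraints. This range strictly contains $\Delta\le4$ and includes non-monotone games.
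\item \textit{The efficiency limit:} For general convex costs, $\delta\in(0,1)$ and $N\ge16$, the two results locate the largest admissible $\alpha$ within a factor $1+25/N$, in the worst case over step sizes of disparity $\delta$. They determine the best worst-case Deadweight Loss (DWL) within the same factor.
\end{itemize}

Section~II recalls the model and Section~III the game. Section~IV states the main results, Section~V works out a four-bus example, and Section~VI concludes. The longer proofs are in the Appendix.

\textit{Notation and preliminaries:} Products, quotients and inequalities between vectors are entrywise, $\one$ is the all-ones vector, and $[\cdot]_+$ is the positive part. We write $\E[a]=\frac1N\sum_na_n$, $\ip ab=\E[ab]$, $\|a\|^2=\E[a^2]$, and $\|a\|_m^2=\E[ma^2]$ for a positive vector $m$. The centering matrix is $A=I-\frac1N\one\one^\top$. The normal cone of a closed convex set $\Psi$ at $\beta$ is $\NC_\Psi(\beta)$.

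\section{System model}
\subsection{Market model}
We use the model of \cite{source}. The utility company procures $\xf>0$ from $N\ge2$ consumers. A bid vector $\beta\in\mathbb R^N$ determines the price and the allocation
\begin{equation}\label{eq:market}
\lambda=\frac{\xf-\one^\top\beta}{\alpha N},\qquad x(\beta)=\alpha\lambda\one+\beta=A\beta+\frac{\xf}N\one .
\end{equation}
Consumer $n$ has capacity $\hat x_n$ and minimizes $C_n(x_n)-\lambda x_n$.

\begin{assumption}\label{as:cost}
Each $C_n:\mathbb R\to\mathbb R$ is twice continuously differentiable with $\mu\le C_n''\le\kappa$, where $0\le\mu<\kappa$.
\end{assumption}
The case $\mu=0$ corresponds to \cite{source}. Costs are defined on all of $\mathbb R$ because intermediate bids may violate the capacities.

\subsection{Physical network model}
Let $\Theta\subseteq\{x\ge0:\one^\top x=\xf\}$ be the set of allocations that meet the line, voltage and angle limits.

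\begin{assumption}\label{as:net}
The set $\Theta$ is closed and convex, and contains a point with $x<\hat x$.
\end{assumption}
Both assumptions hold throughout. Our examples use the linear lossless power flow model of \cite{source}. In that model, a line of resistance $R$ and reactance $X$ that carries active and reactive power $P$ and $Q$ from bus $i$ to bus $j$ satisfies
\begin{equation}\label{eq:flow}
v_i-v_j=RP+XQ .
\end{equation}
Bus $1$ is the slack bus, and all voltage magnitudes must lie in $[\underline v,\overline v]$.

\section{Game formulation and analysis}
\subsection{Game formulation}
Let $\Psi=\{\beta:x(\beta)\in\Theta\}$ and $K=\{\beta\in\Psi:x(\beta)\le\hat x\}$. Both sets are invariant under translation along $\one$, so their normal vectors are orthogonal to $\one$. Differentiating each objective in the consumer's own bid gives the pseudo-gradient
\begin{equation}\label{eq:F}
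F(\beta)=\frac{N-1}N\big(\nabla D(x)-\lambda\one\big),\qquad D(x)=\sum_n\Big(C_n(x_n)+\frac{x_n^2}{2\alpha(N-1)}\Big).
\end{equation}
A v-GNE is a point $\beta^*\in K$ with $(\beta-\beta^*)^\top F(\beta^*)\ge0$ for all $\beta\in K$. The following is essentially \cite[Lemma~2]{source}. We include the argument because we need it for every $\alpha$.

\begin{lemma}\label{lem:gne}
There is a unique v-GNE $\beta^*$, and $x^*=x(\beta^*)$ minimizes $D$ over $\{x\in\Theta:x\le\hat x\}$. Moreover, some $\gamma^*\ge0$ satisfies
\begin{equation}\label{eq:kkt}
-F(\beta^*)-A\gamma^*\in\NC_\Psi(\beta^*),\qquad \ip{\gamma^*}{\hat x-x^*}=0 .
\end{equation}
\end{lemma}
\begin{proof}
By translation invariance, the variational inequality is equivalent to two conditions: $(x-x^*)^\top\nabla D(x^*)\ge0$ for all feasible $x$, and $\one^\top F(\beta^*)=0$. The first identifies $x^*$ as the unique minimizer of the strongly convex function $D$. The second gives $\lambda^*=\E[\nabla D(x^*)]$, and then $\beta^*=x^*-\alpha\lambda^*\one$. The multiplier exists by Slater's condition in Assumption~\ref{as:net}.
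\end{proof}

Put $d_n=\alpha C_n''+1/(N-1)$. The Jacobian of $\frac{\alpha N}{N-1}F$ is the map
\begin{equation}\label{eq:J}
Je=d\,(Ae)+\E[e]\one .
\end{equation}
The entries of $d$ lie in $[\dl,\du]$, where
\begin{equation}\label{eq:Delta}
\dl=\alpha\mu+\frac1{N-1},\qquad \du=\alpha\kappa+\frac1{N-1},\qquad \Delta=\Big(\sqrt{\du}-\sqrt{\dl}\Big)^2 .
\end{equation}
We call $\Delta$ the \emph{curvature spread}. It enters through a classical type of inequality; see Shisha and Mond \cite{shisha}.

\begin{lemma}\label{lem:spread}
If $d\in[\dl,\du]^N$ and $\E[\xi]=0$, then $\E[d\xi]^2\le\Delta\,\E[d\xi^2]$.
\end{lemma}
\begin{proof}
Let $t=(\dl\,\du)^{1/2}$. As $d_n$ runs through $[\dl,\du]$, the quantity $(d_n-t)/\sqrt{d_n}$ increases from $-\sqrt\Delta$ to $\sqrt\Delta$. Apply the Cauchy--Schwarz inequality to $\E[d\xi]=\E\big[\frac{d-t\one}{\sqrt d}\cdot\sqrt d\,\xi\big]$.
\end{proof}

\subsection{Efficiency analysis}
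Let $\bar x$ minimize the total cost over the feasible allocations, and let $\mathrm{DWL}=\sum_n(C_n(x_n^*)-C_n(\bar x_n))$. A variational inequality argument familiar from congestion games \cite{correa} gives its worst case.

\begin{proposition}\label{prop:dwl}
For $\mu=0$, the maximum of $\mathrm{DWL}$ over all costs, capacities and networks is $\xf^2/(4\alpha N)$.
\end{proposition}
\begin{proof}
Let $\sigma=1/(\alpha(N-1))$ and $o=\xf\one/N$. Convexity, the optimality of $x^*$ for $D$, and $\one^\top(\bar x-x^*)=0$ give
\[
\mathrm{DWL}\le\sigma(x^*-o)^\top(\bar x-x^*)\le\frac\sigma4(\bar x-o)^\top(\bar x-o)\le\frac\sigma4\,\frac{N-1}N\,\xf^2=\frac{\xf^2}{4\alpha N}.
\]
For equality, make every nonnegative allocation feasible. Take linear costs with equal slopes, except that the slope of consumer $1$ is lower by $\sigma\xf/2$. Then $\bar x=(\xf,0,\dots,0)$ and $x^*=(o+\bar x)/2$.
\end{proof}

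Thus $\alpha\kappa<2/(N-1)$ leaves a worst-case loss above $\kappa\xf^2/16$ for every $N$.

\section{Algorithm analysis}
Let $\rho,\nu>0$ be the vectors of primal and dual step sizes, and write $x^k=x(\beta^k)$. From $\beta^0\in\mathbb R^N$ and $\gamma^0\ge0$, the clearing algorithm iterates
\begin{subequations}\label{eq:alg}
\begin{align}
\tilde\beta^{k+1}&=\beta^k-\rho\,\big(F(\beta^k)+A\gamma^k\big),\\
\beta^{k+1}&=\argmin_{\beta\in\Psi}\ \sum_n(\beta_n-\tilde\beta_n^{k+1})^2/\rho_n,\label{eq:dso}\\
\gamma^{k+1}&=\big[\gamma^k+\nu\,(2x^{k+1}-x^k-\hat x)\big]_+ .\label{eq:dual}
\end{align}
\end{subequations}
Its fixed points are the pairs $(\beta^*,\gamma^*)$ of Lemma~\ref{lem:gne}.

\begin{remark}
Iteration \eqref{eq:alg} is the preconditioned forward-backward iteration analyzed in the Appendix of \cite{source}. Algorithm~1 there is written with the unweighted Euclidean distance in \eqref{eq:dso}. The two versions coincide for equal steps. For unequal steps, the v-GNE need not be a fixed point of the Euclidean version. Our negative results cover both versions, and our positive result concerns \eqref{eq:alg}.
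\end{remark}

Let $h$ and $\rho_{\rm A}$ be the harmonic and arithmetic means of the $\rho_n$. We call $h$ the \emph{scale}, and define the \emph{profile} $m$ and the \emph{disparity} $\delta$ by
\begin{equation}\label{eq:profile}
m_n=\frac h{\rho_n},\qquad \delta=1-\frac h{\rho_{\rm A}},\qquad\text{so that}\qquad \E[m]=1,\quad \E[1/m]=\frac1{1-\delta}.
\end{equation}
Every positive vector with mean one is a profile. Multiplying all primal steps by a common factor changes only $h$.

\subsection{Instability on a radial feeder}
For $\delta>0$, define $u_n=(\rho_{\rm A}-\rho_n)/(\rho_{\rm A}-h)$. Equivalently,
\begin{equation}\label{eq:u}
\frac1{m_n}=\frac{1-\delta u_n}{1-\delta}.
\end{equation}
Multiplying \eqref{eq:u} by $1$, $m_n$ and $m_nu_n$ in turn, and averaging, gives
\begin{equation}\label{eq:moments}
\E[u]=0,\qquad \E[mu]=1,\qquad \E[mu^2]=1/\delta .
\end{equation}

\begin{proposition}\label{prop:unstable}
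Let $m$ be a profile with $\delta>0$, and suppose that some $d\in[\dl,\du]^N$ satisfies
\begin{equation}\label{eq:criterion}
\delta\,\E[d\,u(\one-u)]>1 .
\end{equation}
Then there is a market on a path feeder, with linear-quadratic costs, in which the only constraint active at the v-GNE is the upper voltage limit at the last bus, and the following hold for every $\nu>0$.
\begin{enumerate}[label=\roman*)]
\item For every scale $h>0$, the fixed point $(\beta^*,0)$ of \eqref{eq:alg} is unstable.
\item For all but countably many $h>0$, and for every $\gamma^0\ge0$, the initial bids $\beta^0$ for which $\beta^k\to\beta^*$ lie in a countable union of hyperplanes.
\item If \eqref{eq:dso} is replaced by the Euclidean projection, then no trajectory has $\beta^k\to\beta^*$, for any $h>0$.
\end{enumerate}
\end{proposition}

The positive terms in \eqref{eq:criterion} come from consumers whose steps lie between the two means. In the construction, these consumers can be given the most curved costs. The next result optimizes the profile.

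\begin{proposition}\label{prop:profile}
Let $N\ge3$ and $\delta\in(0,1)$. If
\begin{equation}\label{eq:above}
\delta\Delta>4+\frac{4\delta\,\du}N+16\,\dl\,\min\Big\{1,\frac1{\delta N}\Big\},
\end{equation}
then \eqref{eq:criterion} holds for some profile of disparity $\delta$ with at most three distinct entries and some $d\in\{\dl,\du\}^N$.
\end{proposition}
Both proofs are in the Appendix.

\begin{remark}\label{rem:uncongested}
An active constraint is essential. Without one, the linearized bid update is $e\mapsto e-\tau(Je)/m$, where $\tau=h(N-1)/(\alpha N)$. Suppose $Je=s\,me$ with $\operatorname{Re}s\le0$, and put $\ell=-\E[e]$. Then $(Ae)_n=\ell(1-sm_n)/(d_n-sm_n)$. Numerator and denominator of this fraction have positive real parts and equal imaginary parts, so the fraction has positive real part. Hence $\E[Ae]=0$ forces $\ell=0$ and $e=0$. All eigenvalues therefore have $\operatorname{Re}s>0$, and the v-GNE is locally stable for small $h$.
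\end{remark}

\subsection{Convergence below the threshold}
\begin{proposition}\label{prop:converge}
Let $m$ be a profile with $\delta\Delta<4$. There is $\varepsilon>0$, depending only on $m$, $\dl$ and $\du$, with the following property. If
\begin{equation}\label{eq:steps}
h\le\varepsilon\alpha\qquad\text{and}\qquad\max_n\nu_n\le\varepsilon h/\alpha^2,
\end{equation}
then, in every market satisfying Assumptions~\ref{as:cost} and~\ref{as:net} and from every initial point, \eqref{eq:alg} converges to a pair $(\beta^*,\gamma^*)$ as in Lemma~\ref{lem:gne}. Moreover,
\[
\sum_k\big(\|\beta^k-\beta^*\|^2+\|\gamma^{k+1}-\gamma^k\|^2\big)<\infty .
\]
\end{proposition}

The last bound implies the $O(1/k)$ rate of \cite{source} for the smallest squared increment. The proof, given in the Appendix, adds to the preconditioned distance of \cite{pfb} a multiple of the potential $D$, as in the Popov criterion \cite{khalil}, and subtracts a multiple of the squared price error.

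\subsection{The price sensitivity limit}
Fix $\alpha$, $\mu$, $\kappa$ and $\delta\in(0,1)$, and let $N\to\infty$. Then $\Delta\to\alpha(\sqrt\kappa-\sqrt\mu)^2$, and the right side of \eqref{eq:above} tends to $4$. In large markets, the boundary between Propositions~\ref{prop:profile} and~\ref{prop:converge} is therefore
\[
\alpha\,\delta\,(\sqrt\kappa-\sqrt\mu)^2=4 .
\]
For general convex costs, the estimate is uniform in $\delta$.

\begin{proposition}\label{prop:limit}
Let $\mu=0$, $\delta\in(0,1)$, and
\[
\alpha^\star=\frac4\kappa\Big(\frac1\delta+\frac1{\sqrt{\delta(N-1)}}\Big).
\]
\begin{enumerate}[label=\roman*)]
\item If $\alpha<\alpha^\star$, the conclusion of Proposition~\ref{prop:converge} holds for every profile of disparity $\delta$.
\item If $N\ge16$ and $\alpha\ge(1+25/N)\alpha^\star$, the conclusion of Proposition~\ref{prop:unstable} holds for some profile of disparity $\delta$.
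\end{enumerate}
\end{proposition}
\begin{proof}
Here $\dl=1/(N-1)$ and $\alpha\kappa=\Delta+2\sqrt{\Delta/(N-1)}$. This function of $\Delta$ is increasing, concave and zero at zero, and it equals $\alpha^\star\kappa$ at $\Delta=4/\delta$. This proves i), and shows that $\delta\Delta\ge4+100/N$ in case ii). Since $\du=(\sqrt\Delta+\sqrt{\dl})^2\le2\Delta+2\dl$, condition \eqref{eq:above} holds if
\[
\delta\Delta\Big(1-\frac8N\Big)>4+\frac{16+8/N}{N-1}.
\]
For $N\ge16$, the left side is at least $4+68/N-800/N^2\ge4+18/N$, and the right side is at most $4+17.6/N$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:dwl}, the admissible choice $\alpha=4/(\kappa\delta)$ guarantees $\mathrm{DWL}\le\delta\kappa\xf^2/(16N)$. For $N\ge16$, any $\alpha$ that permits stable clearing on all feeders with all profiles of disparity $\delta$ has a worst-case loss of at least
\[
\frac{\xf^2}{4(N+25)\alpha^\star}=\big(1-O(N^{-1/2})\big)\frac{\delta\kappa\xf^2}{16N}.
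\]
If the step ratios are unrestricted, letting $\delta\to1$ shows that the limit on $\alpha\kappa$ is $4+4/\sqrt{N-1}+O(1/N)$. In that case the range of $\alpha$ in \cite{source} can be enlarged by a factor asymptotic to $2N$, and no further.
\end{remark}

\section{Case study}
The profiles of Proposition~\ref{prop:profile} may contain very different steps. We now show by direct calculation that moderate differences also cause instability. Throughout this section, $\mu=0$.

\subsection{A four-bus feeder}
Consider twelve consumers in the following three groups.
\begin{center}
\begin{tabular}{cccccc}
\toprule
Bus & Consumers & Relative step & $C_n''$ & $m_n$ & $u_n$\\
\midrule
2 & 3 & $1/2$ & $0$ & $16/9$ & $45/17$\\
3 & 3 & $2$ & $0$ & $4/9$ & $-63/17$\\
4 & 6 & $1$ & $\kappa$ & $8/9$ & $9/17$\\
\bottomrule
\end{tabular}
\end{center}
Here $\delta=17/81$ and $\E[du(\one-u)]=(36\alpha\kappa-1539/11)/289$. Thus \eqref{eq:criterion} holds for $\alpha\kappa>927/22\approx42.1$. The vector $c$ in \eqref{eq:c} is proportional to $(-4,-2,3)$ on the three groups. The feeder is therefore the path $1$--$2$--$3$--$4$, with the resistances of its last two lines in the ratio $2:5$. At $\alpha\kappa=44$, the matrix \eqref{eq:block} has eigenvalues of about $-0.031\pm1.329\,\mathrm i$, so the bids spiral away from the v-GNE.

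For this profile, Proposition~\ref{prop:limit} guarantees convergence with small steps on every network when $\alpha\kappa\le21.6$. In comparison, the condition in \cite{source} is $\alpha\kappa<2/11$, and $\Delta\le4$ means $\alpha\kappa\le4+4/\sqrt{11}\approx5.2$. The additional range contains non-monotone games. Indeed, at $\alpha\kappa=20$, the vector $e$ with entries $-4$ at bus $4$ and $-6$ elsewhere gives $\ip{Je}e=-15+1/11<0$.

\subsection{Nearly equal step sizes}
Suppose that $\max_n\rho_n/\min_n\rho_n\le r$, with $r>1$. The Kantorovich inequality $\E[\rho]\E[1/\rho]\le(r+1)^2/(4r)$ gives $\delta\le(r-1)^2/(r+1)^2$. Since $\Delta<\alpha\kappa$, Proposition~\ref{prop:converge} applies whenever
\[
\alpha\kappa\le4(r+1)^2/(r-1)^2 .
\]

In the other direction, let $N$ be a multiple of four and repeat the relative steps $(r^{-1/2},1,1,r^{1/2})$. Their arithmetic and harmonic means are $B=(2+r^{1/2}+r^{-1/2})/4$ and $1/B$, so $\delta=1-B^{-2}$. Give curvature $\kappa$ to the consumers with relative step $1$, for whom $u_n=B/(B+1)$, and curvature $0$ to the others. Since $m\ge\one/r$, \eqref{eq:moments} gives $\E[u^2]\le r/\delta$. Hence
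\[
\E[du(\one-u)]\ge\frac{\alpha\kappa B}{2(B+1)^2}-\frac r{\delta(N-1)},
\]
and \eqref{eq:criterion} holds when
\[
\alpha\kappa>\frac{2B(B+1)}{B-1}\Big(1+\frac r{N-1}\Big).
\]
As $r\to1$, the two bounds on $\alpha\kappa$ are asymptotic to $16/(r-1)^2$ and $64N/((N-1)(r-1)^2)$. For such $N$, every positive tolerance $r-1$ on the steps thus imposes a finite limit on $\alpha\kappa$, of order $(r-1)^{-2}$ as $r\to1$.

\section{Conclusion}
We have constructed feeders on which one binding voltage limit destabilizes decentralized market clearing at every step scale, and proved convergence below an asymptotically matching threshold. This determines how much efficiency can be gained by raising the price sensitivity at a given step disparity. The threshold is sharp in the worst case over profiles. For a particular profile, a gap can remain between $\delta\Delta<4$ and \eqref{eq:criterion}. We have not optimized the constant $\varepsilon$ in \eqref{eq:steps}, and the lower bound does not apply to algorithms with other update rules.

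\appendix
\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
Define
\begin{equation}\label{eq:c}
p=\E[du(\one-u)]>1/\delta,\qquad q=\E[du^2]>0,\qquad c=du-qm-p\one .
\end{equation}
By \eqref{eq:moments}, $\E[c]=\E[cu]=0$. We also have $c_n<0$ whenever $u_n\le0$. Such an $n$ exists because $\E[u]=0$, so $c\ne0$.

\emph{Step 1: the market.} Let $c_{(1)}<\dots<c_{(j)}$ be the distinct entries of $c$. Take a path with buses $1,\dots,j+1$, and connect the consumers with $c_n=c_{(i)}$ to bus $i+1$. Give the first line any positive resistance. Give line $(i+1,i+2)$ the resistance $R_0(c_{(i+1)}-c_{(i)})$, for a fixed $R_0>0$. Set the pre-scheduled net loads and reactive injections to zero, and consider a supply deficit, so that consumer $n$ injects $x_n$.

By \eqref{eq:flow}, the voltage rises along each line by its resistance times the total injection beyond it. For $x\ge0$, the voltage is therefore largest at the last bus. There it equals $v_1+\sum_nR_nx_n$, where $R_n$ is the resistance between bus $1$ and consumer $n$. When $\one^\top x=\xf$, this is a constant plus $R_0c^\top x$. Let $\overline v$ be its value at $x^*=\xf\one/N$, and choose the line, angle and lower voltage limits so wide that they are never active. Since $c^\top\one=0$,
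\[
\Psi=\{\beta:x(\beta)\ge0,\ c^\top\beta\le0\}.
\]
Set $\hat x=\xf\one$. For small $t>0$, the allocation $x^*-tc$ satisfies all inequalities strictly. Choose
\[
C_n(x_n)=\frac1{2\alpha}\Big(d_n-\frac1{N-1}\Big)x_n^2+\Big(\lambda^*-\frac{c_n+d_nx_n^*}\alpha\Big)x_n,
\]
with $\lambda^*$ so large that the linear coefficients are positive. Assumptions~\ref{as:cost} and~\ref{as:net} hold. With $\beta^*=x^*-\alpha\lambda^*\one$, \eqref{eq:F} and \eqref{eq:J} give
\[
\frac{\alpha N}{N-1}F(\beta^*+e)=Je-c .
\]
Since $c^\top\beta^*=0$, the point $\beta^*$ is the v-GNE, with $\gamma^*=0$.

\emph{Step 2: the local iteration.} Let $\tau=h(N-1)/(\alpha N)$ and $H=\{e:c^\top e=0\}$. Let $P$ be the projection onto $H$ that is orthogonal for $\|\cdot\|_m$, so $P(c/m)=0$. If $\gamma^k=0$ and $e^k=\beta^k-\beta^*$, then
\[
\tilde\beta^{k+1}-\beta^*=e^k-\tau(Je^k)/m+\tau c/m .
\]
For small $e^k$ we have $c^\top\tilde\beta^{k+1}>0$. The weighted projection onto the half-space $c^\top\beta\le0$ is then $\beta^*+P(e^k-\tau(Je^k)/m)$. This point is close to $\beta^*$, so its allocation is positive and it is also the projection onto $\Psi$. Furthermore, $\gamma^{k+1}=0$ because $x^*<\hat x$. Thus, near $\beta^*$ and with zero dual variable, the error enters $H$ in one step and then obeys
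\begin{equation}\label{eq:local}
e^{k+1}=(I-\tau L)e^k,\qquad L:H\to H,\quad Le=P\big((Je)/m\big).
\end{equation}
The map $L$ does not depend on $h$.

Both $\one$ and $u$ lie in $H$, and so does $\one/m$ by \eqref{eq:u}. From $J\one=\one$ and $Ju=du=c+qm+p\one$, we get
\[
L\one=\one/m,\qquad Lu=q\one+p\,\one/m .
\]
By \eqref{eq:u}, the plane spanned by $\one$ and $u$ is invariant under $L$. In this basis, $L$ has the matrix
\begin{equation}\label{eq:block}
\frac1{1-\delta}\begin{bmatrix}1&p+(1-\delta)q\\-\delta&-\delta p\end{bmatrix}.
\end{equation}
Its trace is $(1-\delta p)/(1-\delta)<0$ and its determinant is $\delta q/(1-\delta)>0$. Both eigenvalues $s$ therefore have negative real part, and $|1-\tau s|>1$ for every $\tau>0$. Every trajectory with a small nonzero initial error in this plane leaves a fixed neighborhood in which \eqref{eq:local} holds. This proves i).

\emph{Step 3: almost every initial bid.} Write $H=H_+\oplus H_-$, where $H_+$ and $H_-$ are the real invariant subspaces of $L$ for the eigenvalues with positive and nonpositive real part, respectively. By Step~2, $\one\in H_-$. Choose a linear functional $\phi$ on $\mathbb R^N$, independent of $h$, that vanishes on $H_+$ and has $\phi(\one)=1$.

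Suppose that $\beta^k\to\beta^*$. Then $2x^{k+1}-x^k-\hat x\to x^*-\hat x<0$, so $\gamma^k=0$ and \eqref{eq:local} holds for all large $k$. On $H_-$, every eigenvalue of $I-\tau L$ has modulus at least one, so no nonzero orbit there tends to zero. Consequently,
\begin{equation}\label{eq:hit}
\phi(\beta^k-\beta^*)=0\qquad\text{for all large }k.
\end{equation}

At each point, the weighted projection onto the polyhedron $\Psi$ agrees with the weighted projection onto the affine hull of some face. These finitely many affine maps do not depend on $h$. Their linear parts fix $\one$, because each face is invariant along $\one$. Likewise, $[\cdot]_+$ agrees at each point with a diagonal matrix with entries in $\{0,1\}$. Hence, for fixed $m$ and $\nu$, one iteration of \eqref{eq:alg} agrees at each point with a member of a finite family of affine maps of $(\beta,\gamma)$, whose coefficients are polynomials in $h$. At $h=0$, the linear part of each member fixes $(\one,0)$, since $A\one=0$.

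Take any finite composition of these maps. Apply its linear part to $(\one,0)$, and then apply $\phi$ to the bid component. The result is a polynomial in $h$ with value $1$ at $h=0$, so it has finitely many roots. Exclude the roots for all of the countably many compositions. For every remaining $h$, every $\gamma^0$ and every composition, the equation in \eqref{eq:hit} is a nontrivial affine equation in $\beta^0$. This proves ii).

\emph{Step 4: Euclidean correction.} If $\beta^k\to\beta^*$, then again $\gamma^k=0$ eventually. By continuity, $\beta^*$ is the Euclidean projection of $\beta^*+\tau c/m$ onto $\Psi$. Hence $c/m$ is a multiple of $c$, so $m$ is constant on the support of $c$. By \eqref{eq:u}, the same holds for $u$. But this support contains an index with $u_n\le0$. Since $\E[c]=0$, it also contains an index with $c_n>0$, at which $u_n>0$. This contradiction proves iii).
\end{proof}

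\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Let $t=(\dl\,\du)^{1/2}$, $\chi=(\du/\dl)^{1/2}>1$ and $a=(1-1/\chi)/2\in(0,1/2)$. For $d\in\{\dl,\du\}^N$, put $u_n^\circ=(1-t/d_n)/2$. This equals $a$ if $d_n=\du$ and $-\chi a$ if $d_n=\dl$. In both cases $d_n(u_n^\circ)^2=\Delta/4$. For any $u$ with $\E[u]=0$, completing the square gives
\begin{equation}\label{eq:square}
\E[du(\one-u)]=\E[(d-t\one)u-du^2]=\frac\Delta4-\E[d(u-u^\circ)^2].
\end{equation}
We construct a profile whose vector $u$ is close to $u^\circ$.

Let $j=\lceil(N-1)/(\chi+1)\rceil$ and $i=N-1-j\ge0$. For $s\in[1,1/\delta)$, assign
\[
(d_n,u_n)=\begin{cases}(\du,\ a)&\text{to $i$ consumers},\\(\dl,\ -(ia+s)/j)&\text{to $j$ consumers},\\(\dl,\ s)&\text{to one consumer}.\end{cases}
\]
Then $\E[u]=0$. Define $m>0$ by \eqref{eq:u}, so that $\E[1/m]=1/(1-\delta)$. At $s=1$, all $m_n\le1$ and some are smaller, so $\E[m]<1$. As $s\uparrow1/\delta$, we have $\E[m]\to\infty$. Hence some $s\in(1,1/\delta)$ gives $\E[m]=1$. For this $s$, the vector $m$ is a profile of disparity $\delta$ with associated vector $u$. The last consumer has $m_n>1$, so \eqref{eq:moments} gives $s^2\le N/\delta$. Together with $s<1/\delta$, this yields
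\begin{equation}\label{eq:s}
\delta s^2/N\le\min\{1,1/(\delta N)\}.
\end{equation}

The choice of $j$ gives $|i-\chi j|\le\chi+1$, and $(\chi+1)a\le\chi/2$. Therefore
\[
\E[d(u-u^\circ)^2]=\frac{\dl}N\Big((s+\chi a)^2+\frac{(s+(i-\chi j)a)^2}j\Big)\le\frac{2\dl}N\Big(s+\frac\chi2\Big)^2\le\frac{4\dl s^2+\du}N .
\]
Combining this with \eqref{eq:square}, \eqref{eq:s} and \eqref{eq:above} gives $4\delta\,\E[du(\one-u)]>4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converge}]
Fix $\delta'\in(\delta,1)$ with $\delta'\Delta<4$, and put $\theta=1-\delta'$. The constants $c_1,c_2,c_3>0$ below depend only on $m$, $\dl$, $\du$ and this choice. Set
\[
\tau=\frac{h(N-1)}{\alpha N},\qquad W=\frac h{\tau^2}\,\nu .
\]
We take $\varepsilon\le1$. By \eqref{eq:steps}, $\tau\le\varepsilon$ and $0<W_n\le4\varepsilon$.

\emph{Step 1: error dynamics.} Fix $(\beta^*,\gamma^*)$ as in Lemma~\ref{lem:gne} and an index $k\ge1$, so that $\beta^k\in\Psi$. We omit the index $k$, mark the next iterate by $+$, and write $\dot f=(f^+-f)/\tau$ for any quantity $f$. Define
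\begin{gather*}
e=\beta-\beta^*,\qquad \xi=x-x^*,\qquad \ell=\alpha(\lambda-\lambda^*)=-\E[e],\qquad \eta=\frac h\tau(\gamma-\gamma^*),\\
g=\alpha\big(\nabla D(x)-\nabla D(x^*)\big),\qquad G=\E[g],\qquad b=\ell-G,\qquad s=\hat x-x^*\ge0 .
\end{gather*}
Then $e=\xi-\ell\one$, $\E[\xi]=0$ and $\|e\|^2=\|\xi\|^2+\ell^2$. By \eqref{eq:kkt}, $\ip\eta s\ge0$ at every iterate. The mean value theorem gives $g=d\xi$ for some $d\in[\dl,\du]^N$, so Lemma~\ref{lem:spread} yields
\begin{equation}\label{eq:sector}
G^2\le\Delta\ip g\xi,\qquad \ip g\xi\ge\dl\|\xi\|^2,\qquad |G|\le\|g\|\le\du\|\xi\| .
\end{equation}
Subtracting \eqref{eq:kkt} from the optimality condition of \eqref{eq:dso}, and multiplying by $h/\tau$, gives
\begin{equation}\label{eq:err}
m\dot e=-(g-\ell\one+A\eta+w^+-w^*).
\end{equation}
Here $w^+\in\NC_\Psi(\beta^+)$, and $w^*=-\frac h\tau(F(\beta^*)+A\gamma^*)\in\NC_\Psi(\beta^*)$. Both are orthogonal to $\one$, so averaging \eqref{eq:err} gives $\E[m\dot e]=b$. Put $y=\dot e-b\one$ and $z=-\E[y]$. Then
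\begin{equation}\label{eq:vel}
\E[my]=0,\qquad \dot\ell=z-b,\qquad \dot\xi=y+z\one,\qquad \ip{m\dot e}{\dot\xi}=\|y\|_m^2+bz .
\end{equation}
Since $z=\E[my(\one-\one/m)]$, the Cauchy--Schwarz inequality and \eqref{eq:profile} give
\begin{equation}\label{eq:cs}
z^2\le\frac\delta{1-\delta}\|y\|_m^2,\qquad \ell^2\le\frac1{1-\delta}\|e\|_m^2 .
\end{equation}
Finally, let $\zeta=2x^+-x-\hat x=\xi^++\tau\dot\xi-s$. The projection in \eqref{eq:dual}, together with $\gamma,\gamma^*\ge0$, gives for each $n$
\begin{equation}\label{eq:dualfacts}
(\dot\eta_n-W_n\zeta_n)\eta_n^+\le0,\qquad \dot\eta_n=t_nW_n\zeta_n\quad\text{for some }t_n\in[0,1].
\end{equation}

\emph{Step 2: the distance term.} Let
\[
V_1=\tfrac12\|e\|_m^2+\tfrac12\|\eta\|_{1/W}^2-\tau\ip\eta\xi .
\]
Monotonicity of the normal cone gives $\ip{w^+-w^*}{\xi^+}\ge0$. By \eqref{eq:err}, the difference quotient of the first term of $V_1$ is therefore at most
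\[
\ip{m\dot e}{e^+}\le-\ip{g+\eta}{\xi^+}-\ell^+b .
\]
By \eqref{eq:dualfacts} and $\ip{\eta^+}s\ge0$, that of the second term is at most $\ip{\xi^++\tau\dot\xi}{\eta^+}-\frac\tau2\|\dot\eta\|_{1/W}^2$. That of the third equals $\ip\eta\xi-\ip{\eta^+}{\xi^+}$. The inner products involving $\eta$ or $\eta^+$ sum to $\tau^2\ip{\dot\xi}{\dot\eta}$. Young's inequality now gives
\begin{equation}\label{eq:V1}
\dot V_1\le-\ip g{\xi^+}-\ell^+b+\tau^3\|\dot\xi\|_W^2-\tfrac\tau4\|\dot\eta\|_{1/W}^2 .
\end{equation}

\emph{Step 3: the potential term.} Let
\[
\Phi=\frac\alpha N\big(D(x)-D(x^*)-\nabla D(x^*)^\top\xi\big)-\ip{w^*}\xi,\qquad V_2=\Phi+\ip\eta{\xi+s}-\tfrac12\ell^2 .
\]
Since $\beta\in\Psi$, we have $\Phi\ge0$ and $\ip{w^+}{\dot\xi}\ge0$. The bound on the curvature of $D$ gives
\[
\dot V_2\le\ip{g-w^*+\eta}{\dot\xi}+\tfrac12\tau\du\|\dot\xi\|^2+\ip{\dot\eta}{\xi^++s}-\ell\dot\ell .
\]
By \eqref{eq:err} and \eqref{eq:vel}, the first term is at most $-\|y\|_m^2-bz$. For the third term, a product of two real numbers is at most the square of their mean, so
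\[
\zeta_n(\xi_n^++s_n)\le\big(\xi_n^++\tfrac\tau2\dot\xi_n\big)^2=\big(\xi_n+\tfrac{3\tau}2\dot\xi_n\big)^2 .
\]
The slack $s_n$ cancels, which is why $\varepsilon$ will not depend on the capacities. With \eqref{eq:dualfacts}, we obtain
\begin{equation}\label{eq:V2}
\dot V_2\le-\|y\|_m^2-z(\ell+b)+\ell b+\tfrac12\tau\du\|\dot\xi\|^2+\big\|\xi+\tfrac{3\tau}2\dot\xi\big\|_W^2 .
\end{equation}

\emph{Step 4: decrease.} Let $V=V_1+\theta V_2$. By \eqref{eq:V1} and \eqref{eq:V2},
\[
\dot V\le-\mathcal Q+\mathcal R-\tfrac\tau4\|\dot\eta\|_{1/W}^2,
\]
where
\begin{align*}
\mathcal Q&=\ip g\xi+\delta'\ell b+\theta z(\ell+b)+\theta\|y\|_m^2,\\
\mathcal R&=-\tau\ip g{\dot\xi}-\tau\dot\ell b+\tau^3\|\dot\xi\|_W^2+\tfrac12\theta\tau\du\|\dot\xi\|^2+\theta\big\|\xi+\tfrac{3\tau}2\dot\xi\big\|_W^2 .
\end{align*}
Using $4\ell b=(\ell+b)^2-G^2$, \eqref{eq:sector} and \eqref{eq:cs}, we find
\[
\mathcal Q\ge\Big(1-\frac{\delta'\Delta}4\Big)\dl\|\xi\|^2+\frac{\delta'}4(\ell+b)^2-\theta\sqrt{\frac\delta{1-\delta}}\,|\ell+b|\,\|y\|_m+\theta\|y\|_m^2 .
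\]
The first coefficient is positive because $\delta'\Delta<4$. The last three terms are a positive definite form in $(|\ell+b|,\|y\|_m)$ exactly when $\theta\delta/(1-\delta)<\delta'$, which is equivalent to $\delta<\delta'$. Since $2\ell=(\ell+b)+G$ and $|G|\le\du\|\xi\|$, it follows that
\[
\mathcal Q\ge c_1S,\qquad S=\|\xi\|^2+\ell^2+\|y\|_m^2 .
\]
By \eqref{eq:sector}, \eqref{eq:vel} and \eqref{eq:cs}, each of $\|g\|$, $|b|$, $|\dot\ell|$ and $\|\dot\xi\|$ is at most a constant times $\sqrt S$. Every term of $\mathcal R$ carries a factor $\tau$ or $W$, so $\mathcal R\le c_2\varepsilon S$. For $\varepsilon\le c_1/(2c_2)$, we conclude that
\begin{equation}\label{eq:decrease}
V^+-V\le-\tfrac12c_1\tau\|e\|^2-\tfrac14\|\eta^+-\eta\|_{1/W}^2 .
\end{equation}

\emph{Step 5: convergence.} By \eqref{eq:cs} and $\theta<1-\delta$, we have $\frac12(\|e\|_m^2-\theta\ell^2)\ge2c_3\|e\|^2$. Moreover, $\Phi\ge0$, $\ip\eta s\ge0$, and
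\[
|(\theta-\tau)\ip\eta\xi|\le\tfrac14\|\eta\|_{1/W}^2+\|\xi\|_W^2\le\tfrac14\|\eta\|_{1/W}^2+4\varepsilon\|e\|^2 .
\]
If also $\varepsilon\le c_3/4$, then
\begin{equation}\label{eq:coercive}
V\ge c_3\|e\|^2+\tfrac14\|\eta\|_{1/W}^2 .
\end{equation}
Summing \eqref{eq:decrease} over $k\ge1$ proves the stated summability. In particular, $\beta^k\to\beta^*$ and $\gamma^{k+1}-\gamma^k\to0$.

By \eqref{eq:coercive}, the sequence $\gamma^k$ is bounded. Let $\gamma^\infty$ be a cluster point. The iteration map is continuous, so $(\beta^*,\gamma^\infty)$ is a fixed point and satisfies \eqref{eq:kkt}. Since $\varepsilon$ does not depend on the multiplier, we may repeat the argument with $\gamma^*=\gamma^\infty$. The resulting $V$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. By \eqref{eq:coercive}, $\gamma^k\to\gamma^\infty$.
\end{proof}

\end{document}
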